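# The Exact Price of Sampling in Contextual Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized forecaster can be audited on its prediction distributions or on the predictions it issues. For contextual swap regret with affine replacements, the two audits have the same minimax exponents. We ask whether they have the same minimax value. The answer changes at context dimension $d\asymp T^{2/5}$. At fixed radius and $1\ll d\ll T^{2/5}$, the ratio of the two values tends to one. Above the threshold we determine the leading constants. For replacements of slope at most $R$, the minimax regret is $(c+o(1))R^{4/5}T^{3/5}$, where

$$c=5/8000^{1/5},\qquad c=5/6912^{1/5},\qquad c=5/2304^{1/5}$$

for distribution-weighted regret, realized regret against an oblivious adversary, and realized regret against an adaptive adversary, respectively. Sampling therefore costs the factor $(125/108)^{1/5}$, and adaptivity costs a further $3^{1/5}$. A forecaster that draws independently from distributions determined by the data pays both factors, even on oblivious sequences. The three constants are attained by the Epanechnikov kernel, a randomly shifted grid, and a fixed grid.

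## 1 Introduction

Contextual swap regret is the squared loss an auditor can remove by replacing each prediction value with its own function of the context (Garg et al., 2024). Its *pseudo* version weights each round by the forecaster's probabilities. Its *realized* version uses the sampled predictions.

Anonymous (2026) showed that sampling need not worsen the horizon exponent for affine replacements. That paper also found the expected minimax rate $\widetilde\Theta_R(\min\{T^{1/3}d^{2/3},T^{3/5}\})$. Its bound on the sampling cost has the same order as the regret itself, so it leaves open whether sampling costs anything at leading order. How much does the best forecaster lose by having to issue one number, and is independent sampling the best way to issue it?

In high dimension, the auditor has two sources of gain. It corrects the displacement of predictions from the label means, and it fits label noise within each bucket. The first gain is the second moment of a bucket's weight profile. The second is proportional to the Euclidean norm of that profile. Fractional weights can taper toward the edge of a bucket, while realized weights are zero or one. An adversary that can locate the buckets can also concentrate on their boundaries. We prove that these two effects account exactly for the differences between the minimax values.

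The paper has three results.

- **Exact constants in high dimension.** We determine the pseudo, oblivious, and adaptive minimax values up to a factor $1+o(1)$, including their dependence on the radius (Corollary 6). No restriction is placed on the learner's prediction values.
- **Independent sampling is suboptimal.** The best independent sampler is worse by the factor $3^{1/5}\approx1.246$ than a learner that draws one random grid shift before play.
- **No leading cost in lower dimension.** For $1\ll d\ll T^{2/5}$, independent sampling attains the pseudo minimax value up to a factor $1+o(1)$ (Theorem 9).

The exact constants hold when the radius bounds the slope. Anonymous (2026) bounds slope and intercept jointly. For that class our constants are exact as $R\to\infty$. At fixed $R$ they are determined within a factor $(1-0.3/R^2)^{2/5}$, which already shows that independent sampling is suboptimal for every $R\ge1$.

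## 2 Background and Motivation

**Rates for swap regret.** Fishelson et al. (2025) obtain $\widetilde O(T^{1/3})$ pseudo regret without contexts, and Luo et al. (2025) obtain it for linear comparators. Realized bounds with this exponent, and matching lower bounds, are due to Anonymous (2026) for affine classes and Okoroafor (2026) for finite classes. Contexts that reveal the label mean drive the lower bounds of Collina et al. (2026), Hu et al. (2026), and Anonymous (2026). Our instances use the same device. For marginal $\ell_1$ calibration, Noarov (2026) shows that adaptivity does not change the minimax exponent. These results concern orders of growth. We know of no earlier sharp constant for contextual swap regret.

**Tools from forecasting and smoothing.** Our learner chooses its forecast by the root rule of Vovk's K29\* algorithm (Vovk, 2007). We apply the rule to ridge potentials of the kind used by Azoury & Warmuth (2001). Rounding a deterministic forecast goes back to Kakade & Foster (2004), and randomly shifted bins appear in Błasiok et al. (2023). The extremal property of the parabolic kernel is classical (Hodges & Lehmann, 1956; Epanechnikov, 1969), and $\sqrt{108/125}$ is the familiar efficiency of the box kernel. The new step is to show that these extremal problems give the values of adversarial forecasting games.

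Table 1: **Minimax regret above the dimension threshold**, divided by $R^{4/5}T^{3/5}$.

| Source | Objective | Value | Method |
|---|---|---|---|
| Anonymous (2026) | Realized, oblivious | $\Theta_R(1)$ | Bucketed gradient descent |
| Corollary 6 | Pseudo | $0.8286\ldots$ | Epanechnikov kernel |
| Corollary 6 | Realized, oblivious | $\approx0.8532$ | Shifted grid |
| Corollary 6 | Realized, independent draws | $\approx1.0629$ | Fixed grid |
| Corollary 6 | Realized, adaptive | $\approx1.0629$ | Fixed grid |

## 3 Problem Setting

**Online protocol.** On round $t\le T$, the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $z_t\in[0,1]$, and then sees $y_t\in[0,1]$. It knows $T$, $d$, and the radius $R\ge1$. Unmarked norms are Euclidean, and $\tilde x=(x,1)$.

**Comparators.** We use two classes of affine functions $x\mapsto\langle\theta,x\rangle+b$:

$$\mathcal F_R:\ \|\theta\|\le R,\ |b|\le R+1,\qquad\qquad \mathcal B_R:\ \|\theta\|^2+b^2\le R^2.$$

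Removing the intercept bound from $\mathcal F_R$ would change nothing, since the best intercept is an average of the values $y_t-\langle\theta,x_t\rangle$. The class $\mathcal B_R\subset\mathcal F_R$ is that of Anonymous (2026).

**Pseudo and realized regret.** For finitely supported distributions $P=(P_1,\dots,P_T)$ on $[0,1]$, let

$$\operatorname{Reg}(P)=\sum_p\sup_f\sum_{t=1}^TP_t(p)\big[(p-y_t)^2-(f(x_t)-y_t)^2\big].$$

Realized regret is the case $P_t=\delta_{z_t}$. We compare four minimax values.

- In $V^{\rm ps}$, each $P_t$ is a deterministic function of $x_{1:t},y_{1:t-1}$, and the cost is $\operatorname{Reg}(P)$.
- In $V^{\rm ind}$, the distributions are chosen in the same way and the data sequence is fixed. The cost is expected realized regret under independent draws $z_t\sim P_t$. Both algorithms of Anonymous (2026) have this form.
- In $V^{\rm ob}$, the learner randomizes arbitrarily and the sequence is fixed. The cost is expected realized regret.
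- $V^{\rm ad}$ is defined as $V^{\rm ob}$, except that $(x_t,y_t)$ may depend on $z_{1:t-1}$.

**Relabeling.** Applying one map to all predictions can only merge buckets. It therefore increases regret by at most the increase in the learner's own loss. In particular,

$$V^{\rm ps}\le V^{\rm ob}\le\min\{V^{\rm ind},V^{\rm ad}\}.$$

For the first inequality, round to an arbitrarily fine grid, let $P_t$ be the marginal law of $z_t$, and use convexity of $\operatorname{Reg}$.

**Scale and constants.** Throughout,

$$h=(R^2/T)^{1/5},\qquad Th^2=R^{4/5}T^{3/5}=R^2/h^3=R\sqrt{T/h}.$$

For each model $\bullet$, put $c_\bullet=5(\beta_\bullet/576)^{1/5}$, where

$$\beta_{\rm ps}=\tfrac9{125},\qquad\beta_{\rm ob}=\tfrac1{12},\qquad\beta_{\rm ind}=\beta_{\rm ad}=\tfrac14.$$

## 4 Algorithm and Upper Bound

The learner computes a point $w_t\in[0,1]$ and distributes it over nearby centers $p\in[-\eta,1+\eta]$. A *design* consists of a measure $\omega$ on the centers and weights $a(p;w)\in[0,1]$ that vanish for $|p-w|>\eta$. In the table, $u=(p-w)/\eta$.

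| Model | $\omega$ | $a(p;w)$ | $\tau$ | $\nu$ |
|---|---|---|---|---|
| ps | $dp/\eta$ | $\frac34(1-u^2)_+$ | $1/5$ | $3/5$ |
| ob | $dp/\eta$ | $\frac12\mathbf 1\{-1\le u<1\}$ | $1/3$ | $1/2$ |
| ind, ad | counting measure on $\eta\mathbb Z$ | $\mathbf 1\{p=\zeta\}$ | $1/4$ | $1$ |

Here $\zeta$ is a fresh mean-preserving rounding of $w$ to its two neighbors in $\eta\mathbb Z$. Each design satisfies

$$\mathbb E\!\int a\,(p-w)^2\,d\omega\le\tau\eta^2,\qquad\int a^2\,d\omega=\nu,\qquad\tau\nu^2=\beta_\bullet.\tag{1}$$

Assume $h$ is below a small absolute constant, and set

$$\eta=h\sqrt{\frac{c_\bullet}{5\tau}},\qquad\Lambda=\frac{5\nu}{2c_\bullet h^2},\qquad S(p)=p(1-p)+3\eta.$$

Then $S(p)\ge w(1-w)+\eta$ whenever $w\in[0,1]$ and $|p-w|\le\eta$.

**Algorithm 1.** At each center, initialize $M_0(p)=0$ and $H_0(p)=\operatorname{diag}(\Lambda S(p)I_d,1)$. On round $t$:

1. Compute $\hat v_t(p)=\tilde x_t^\top H_{t-1}(p)^{-1}M_{t-1}(p)$ and $\ell_t(p)=\tilde x_t^\top H_{t-1}(p)^{-1}\tilde x_t$.
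2. Define
$$G_t(w)=\mathbb E\int\big[2a(p;w)\hat v_t(p)+(1-2w)a(p;w)^2\ell_t(p)\big]d\omega(p).$$
The expectation is over the fresh rounding. In model ind, it is also over all earlier roundings, with the data held fixed.
3. Take $w_t=0$ if $G_t(0)\le0$. Otherwise take $w_t=1$ if $G_t(1)\ge0$. Otherwise take a root of $G_t$. Set $a_t(p)=a(p;w_t)$ and predict as described below.
4. Add $a_t(p)(y_t-w_t)\tilde x_t$ to $M(p)$, and add $h\,a_t(p)\tilde x_t\tilde x_t^\top$ to $H(p)$.

In model ps, $P_t$ is the image of $a_t\,d\omega$ under nearest-point rounding to $\{0,1/T,\dots,1\}$. In model ob, the learner draws $U$ uniformly from $[0,2\eta)$ before play. It predicts the unique point of $U+2\eta\mathbb Z$ with $a_t(p)>0$. In the other two models it predicts $\zeta$. Predictions are clipped to $[0,1]$. We make no claim about running time.

A bucket's leading cost should involve only the slope. The first lemma shows that a small quadratic offset makes the intercept negligible.

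**Lemma 1 (Leverage bound).** *On every path and at every center, with $\lambda=\Lambda S(p)$,*

$$\sum_ta_t^2\ell_t\le\frac1\lambda\sum_ta_t^2+\Big(\frac4\lambda+\frac2h\Big)\log(T+1).$$

The root rule then controls all centers together.

**Lemma 2 (Potential bound).** *Let $\Phi_t(p)=M_t(p)^\top H_t(p)^{-1}M_t(p)$. In each model,*

$$\mathbb E\int\Phi_T\,d\omega\le\frac{T\nu}{\Lambda}+O\big(h^{-2}\log(T+1)\big).$$

**Theorem 3 (Upper bounds).** *In each model, for every $d$, every $R\ge1$, and all sufficiently small $h$,*

$$V^\bullet(\mathcal B_R)\le V^\bullet(\mathcal F_R)\le\big(c_\bullet+O(h\log(1/h))\big)R^{4/5}T^{3/5}.$$

*The implicit constant is absolute.*

Appendix A proves these statements.

## 5 Lower Bounds and Exact Minimax Constants

Limits in this section are taken along any sequence with

$$R\ge1,\qquad R^2/T\to0,\qquad d/(R^{6/5}T^{2/5})\to\infty.\tag{2}$$

Fix an integer $L\ge4$, which tends to infinity last. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ is taken at fixed $L$.

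**The hard instance.** Put $\rho(p)=1$ for $\mathcal F_R$ and $\rho(p)=\sqrt{1-p^2/R^2}$ for $\mathcal B_R$. A comparator with intercept $p\in[0,1]$ and slope norm at most $R\rho(p)$ is admissible. Define

$$\psi(p)=\rho(p)^2p(1-p),\qquad A=\int_{1/L}^{1-1/L}\psi.$$

Let $\Pi$ be the distribution function of the density $\psi/A$ on $[1/L,1-1/L]$. Set $m=\lceil h^{-5/4}\rceil$ and $D=\min\{\lfloor d/2\rfloor,\lfloor Th\rfloor\}$.

On round $t$, the adversary selects a quantile $q_t\in[0,1]$ using the past. Let $\mu_t$ be the multiple of $1/m$ nearest to $\Pi^{-1}(q_t)\in[1/L,1-1/L]$. The adversary draws a fresh uniform index $i_t\in\{1,\dots,D\}$ and plays

$$x_t=\big(h^{1/4}e_{m\mu_t},\ \sqrt{1-h^{1/2}}\,e_{i_t}\big)\in\mathbb R^{m+1}\times\mathbb R^D,\qquad y_t\sim\operatorname{Bernoulli}(\mu_t).$$

By (2), eventually $m+1+D\le d$. The first block lets the auditor correct displacement with a vanishing share of its norm. The second lets it fit noise.

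**The cost of a bucket.** Partition $[0,1]$ into $J=\lceil L/h\rceil$ equal intervals $I_j$ with midpoints $p_j$. Round $t$ is *near* $j$ if $|\mu_t-p_j|\le Lh$. With $P_t=\delta_{z_t}$ in the realized models, define

$$a_{tj}=P_t(I_j)\mathbf 1\{t\text{ near }j\},\quad F=T-\sum_{t,j}a_{tj},\quad\pi_j=\frac{\psi(p_j)}A,\quad u_{tj}=\frac{q_t-\Pi(p_j)}{\pi_j},$$

$$C_j=\sum_ta_{tj}u_{tj}^2+2R\Big(A\pi_j\sum_ta_{tj}^2\Big)^{1/2}.$$

The two terms of $C_j$ are displacement and noise. One swap map collects both at essentially their full value.

**Lemma 4 (Additive witness).** *For every learner and every rule selecting the quantiles,*

$$\mathbb E\operatorname{Reg}\ge\Big(1-\frac1L\Big)\mathbb E\Big[\sum_jC_j+\tfrac12L^2h^2F\Big]-\big(O(1/L)+o(1)\big)Th^2.$$

**Theorem 5 (Lower bounds).** *Under (2), in each model,*

$$V^\bullet(\mathcal F_R)\ge(c_\bullet-o(1))Th^2,\qquad V^\bullet(\mathcal B_R)\ge(c_\bullet-o(1))\Big(1-\frac3{10R^2}\Big)^{2/5}Th^2.$$

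**Proof mechanism.** In models ps and ob, the adversary takes $q_t=t/T$. The cost per round of each bucket then becomes a kernel functional. The parabola minimizes it among all profiles, and an interval minimizes it among indicators.

In models ind and ad, each bucket is assigned an interval of quantiles whose length is its smoothed share of past predictions. The shares sum to less than one, so the adversary can play outside all these intervals. Frequently used buckets then incur large displacement, and rarely used buckets incur large noise per round. The logarithms of the bucket sizes cancel between the two costs, which leaves exactly the cost of a fixed uniform grid. Appendix B gives the proofs.

Theorems 3 and 5 combine to give the main result.

**Corollary 6 (Exact minimax constants).** *Under (2),*

$$V^\bullet(\mathcal F_R)=(c_\bullet+o(1))R^{4/5}T^{3/5}$$

*in all four models. Hence*

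$$\frac{V^{\rm ob}}{V^{\rm ps}}\to\Big(\frac{125}{108}\Big)^{1/5},\qquad\frac{V^{\rm ind}}{V^{\rm ob}}\to3^{1/5},\qquad\frac{V^{\rm ad}}{V^{\rm ind}}\to1.$$

*The same statements hold for $\mathcal B_R$ if also $R\to\infty$. For $\mathcal B_R$ at any fixed $R\ge1$, the lower limits of $V^{\rm ind}/V^{\rm ob}$ and $V^{\rm ad}/V^{\rm ob}$ exceed $1.08$. At fixed $R\ge2.1$, the lower limit of $V^{\rm ob}/V^{\rm ps}$ exceeds $1$.*

## 6 Sampling Below the Dimension Threshold

Now fix $R\ge1$ and either comparator class. We first sharpen the conversion of Anonymous (2026, Lemma 3) in expectation, removing its multiplicative loss and its logarithm.

**Lemma 7 (Additive sampling cost).** *Fix the data and distributions $P_t$ supported on $\{0,1/N,\dots,1\}$. Under independent draws, expected realized regret is at most $\operatorname{Reg}(P)+O_R(Nd)$.*

At the natural grid, this cost is $O_R(T^{1/3}d^{2/3})$. An auxiliary estimate shows that it is of lower order.

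**Lemma 8.** *If $d\to\infty$ and $d/T^{2/5}\to0$, then $T^{1/3}d^{2/3}=o(V^{\rm ps})$.*

**Theorem 9 (No leading sampling cost).** *If $R$ is fixed, $d\to\infty$, and $d/T^{2/5}\to0$, then for both classes*

$$V^{\rm ob}/V^{\rm ps}\to1,\qquad V^{\rm ind}/V^{\rm ps}\to1.$$

Appendix C gives the proofs.

## 7 Conclusion

The threshold $d\asymp T^{2/5}$ at which the minimax rate changes also determines whether sampling has a leading cost. In growing dimension below it, independent draws lose nothing asymptotically. Above it, the best sampler loses the factor $(125/108)^{1/5}$, and attaining this requires randomness that is shared across rounds and hidden from the adversary.

All realized guarantees here concern expectation. We have not determined the ratios for bounded $d$, in the window $d\asymp T^{2/5}$, or against adaptive adversaries below the threshold. The exact constants for $\mathcal B_R$ at fixed $R$ also remain open.

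## A Proof of the Upper Bounds

### A.1 Proof of Lemma 1

Fix $p$. Put $Q_t=1+\sum_{s\le t}a_s^2$ and $\bar x_t=Q_t^{-1}\sum_{s\le t}a_s^2x_s$. Every affine $v(x)=\langle\theta,x\rangle+b$ satisfies

$$v(x_t)=\langle\theta,x_t-\bar x_{t-1}\rangle+\frac1{Q_{t-1}}\Big(b+\sum_{s<t}a_s^2v(x_s)\Big).$$

The leverage $\ell_t$ is the maximum of $v(x_t)^2$ subject to $\lambda\|\theta\|^2+b^2+h\sum_{s<t}a_sv(x_s)^2\le1$. Cauchy–Schwarz gives

$$\ell_t\le\frac{\|x_t-\bar x_{t-1}\|^2}\lambda+\frac{1+h^{-1}\sum_{s<t}a_s^3}{Q_{t-1}^2}\le\frac{\|x_t-\bar x_{t-1}\|^2}\lambda+\frac2{hQ_t}.$$

The update formula for a weighted variance gives

$$\sum_ta_t^2\frac{Q_{t-1}}{Q_t}\|x_t-\bar x_{t-1}\|^2=\sum_ta_t^2\|x_t\|^2-Q_T\|\bar x_T\|^2\le\sum_ta_t^2.$$

Removing the factor $Q_{t-1}/Q_t$ adds at most $4\sum_ta_t^2/Q_t$. Finally, $\sum_ta_t^2/Q_t\le\log Q_T\le\log(T+1)$. ∎

### A.2 Proof of Lemma 2

The function $G_t$ is continuous. For the kernels this follows from dominated convergence. For the grid it follows from $\mathbb Ea=\mathbb Ea^2=(1-|p-w|/\eta)_+$. Thus $w_t$ exists, and $\varepsilon_t=y_t-w_t$ satisfies $\varepsilon_tG_t(w_t)\le0$.

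Since $H_t\succeq H_{t-1}$ and $y_t^2\le y_t$,

$$\Phi_t-\Phi_{t-1}\le2a_t\varepsilon_t\hat v_t+a_t^2\varepsilon_t^2\ell_t,\qquad\varepsilon_t^2\le w_t(1-w_t)+(1-2w_t)\varepsilon_t.$$

Integrate over centers and take expectations. The terms linear in $\varepsilon_t$ total $\mathbb E[\varepsilon_tG_t(w_t)]\le0$. In model ad, this uses conditional independence of $y_t$ and the fresh rounding. In model ind, it uses that $w_t$ and $\varepsilon_t$ are determined by the fixed data. Therefore

$$\mathbb E\int\Phi_T\,d\omega\le\mathbb E\int S(p)\sum_ta_t^2\ell_t\,d\omega.$$

Apply Lemma 1, the identity $\int a_t^2d\omega=\nu$, and the bound $O(1/h)$ on the mass of $\omega$. ∎

### A.3 Proof of Theorem 3

Let $g(p)=\sup_{f\in\mathcal F_R}\sum_ta_t(p)[(p-y_t)^2-(f(x_t)-y_t)^2]$.

**From centers to predictions.** In every model, the cost is at most $\mathbb E\int g\,d\omega+1$. In models ps, ind, and ad this follows from relabeling. Clipping does not increase loss, and rounding to mesh $1/T$ costs at most one in total. In model ob, realized regret is at most $\sum_{p\in U+2\eta\mathbb Z}2g(p)$. The function $g$ does not depend on $U$, so this sum has mean $\eta^{-1}\int g\,dp$.

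**One center.** Write $v=f-p$ and suppress $x_t$. Using $hv^2\le(f-w_t)^2+\frac h{1-h}(p-w_t)^2$, we obtain

$$(p-y_t)^2-(f-y_t)^2=(p-w_t)^2+2\varepsilon_tv-(f-w_t)^2\le\frac{(p-w_t)^2}{1-h}+2\varepsilon_tv-hv^2.$$

The potential $\Phi_T(p)$ is the maximum, over all affine $v=\langle\theta,\cdot\rangle+b$, of

$$\sum_ta_t\big(2\varepsilon_tv(x_t)-hv(x_t)^2\big)-\Lambda S(p)\|\theta\|^2-b^2.$$

Our $v$ has slope norm at most $R$ and intercept at most $R+3$ in absolute value. Hence

$$g(p)\le\frac1{1-h}\sum_ta_t(p)(p-w_t)^2+\Lambda S(p)R^2+(R+3)^2+\Phi_T(p).$$

**All centers.** Each design has $\int S\,d\omega=(1/6+O(\eta))/\eta$. By (1) and Lemma 2, the cost is at most

$$(1+O(h))\Big[T\tau\eta^2+\frac{\Lambda R^2}{6\eta}+\frac{T\nu}\Lambda\Big]+O\Big(\frac{R^2}h+\frac{\log(T+1)}{h^2}\Big).$$

Since $\tau\nu^2=576(c_\bullet/5)^5$, the three bracketed terms equal $\frac15$, $\frac25$, and $\frac25$ times $c_\bullet Th^2$. Since $T=R^2/h^5$, the remainder is $O(h\log(1/h))Th^2$. ∎

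## B Proof of the Lower Bounds

Write $\xi_t=y_t-\mu_t$. It is centered given the past, $x_t$, and all of the learner's randomness. Call $j$ *interior* if $p_j\in[\frac1{2L},1-\frac1{2L}]$. For small $h$, only interior indices have near rounds.

### B.1 Proof of Lemma 4

Set

$$n=\lceil L^4Th\rceil,\qquad\delta=\Big(\frac R{h\sqrt D}\Big)^{1/3}.$$

By (2), $\delta\to0$ and $D\to\infty$. Also $D\le n$. Define

$$M_j=\sum_ta_{tj}\xi_te_{i_t},\qquad W_j=\sum_ta_{tj}^2\mu_t(1-\mu_t).$$

**The noise vector has the expected length.** Fix $j$. Let $M,W$ denote these sums stopped after the $n$th round near $j$. We claim

$$\mathbb E(\|M\|^2-W)^2\le4n^2/D,\qquad\mathbb E\|M\|_4^4\le4n^2/D.\tag{3}$$

Consider an included round, and let $s$ be the current value of coordinate $i_t$ of $M$. The martingale $\|M\|^2-W$ has increment

$$2a_{tj}\xi_ts+a_{tj}^2\big(\xi_t^2-\mu_t(1-\mu_t)\big),$$

whose conditional second moment is at most $2s^2+2$. The conditional mean increment of $\|M\|_4^4$ is at most $\frac32s^2+|s|+\frac14\le2s^2+2$.

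Inclusion of the round is decided before $i_t$ is drawn. Averaging over $i_t$ therefore replaces $s^2$ by the current value of $\|M\|^2/D$. At most $n$ rounds are included, and Doob's inequality bounds the expected running maximum of $\|M\|^2$ by $n$. Both expectations in (3) are thus at most $2n(1+n/D)$, which proves the claim.

**Fitting the noise with small coordinates.** Let $\widehat M$ be $M$ with each coordinate clipped to magnitude $\delta^{-1}\sqrt{n/D}$. Put $\phi_j=\widehat M/\max\{\|M\|,\delta\sqrt n\}$. Then $\|\phi_j\|\le1$ and $R\|\phi_j\|_\infty\le\delta h$. Since $\langle\widehat M,M\rangle\ge\|M\|^2-\delta^2D\|M\|_4^4/n$,

$$\langle\phi_j,M\rangle\ge\|M\|-\delta\sqrt n-\delta Dn^{-3/2}\|M\|_4^4.$$

Using (3) and $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$, we get

$$\mathbb E\big(\sqrt W-\langle\phi_j,M\rangle\big)_+\le(\sqrt2D^{-1/4}+5\delta)\sqrt n=o(\sqrt n).$$

Call $j$ *crowded* if more than $n$ rounds are near it. Set $r_j=0$ for crowded $j$, and $r_j=(1-1/L)R\rho(p_j)\phi_j$ otherwise. Each round is near $O(L^2)$ indices, so $O(1/(L^2h))$ indices are crowded. Since $\sum_jW_j\le T$, Cauchy–Schwarz gives $R\sum_{j\text{ crowded}}\sqrt{W_j}=O(Th^2/L)$.

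For the other indices, stopping changes nothing. Because $RJ\sqrt n=O(L^3Th^2)$, we conclude that

$$\mathbb E\sum_j\langle r_j,M_j\rangle\ge\Big(1-\frac1L\Big)R\,\mathbb E\sum_j\rho(p_j)\sqrt{W_j}-\big(O(1/L)+o(1)\big)Th^2.\tag{4}$$

**The swap map.** Let $\varphi$ denote clipping to $[-Lh,Lh]$. For $p\in I_j$, choose $f_p$ with

$$f_p(x_t)=p+\varphi(\mu_t-p)+(r_j)_{i_t}.$$

These values are attained by an affine function with intercept $p$ and squared slope norm at most

$$(m+1)L^2h^{3/2}+\frac{\|r_j\|^2}{1-h^{1/2}}.$$

The first term tends to zero. For interior $j$, we have $\rho(p_j)^2\ge1/(2L)$ and $\rho(p)^2=\rho(p_j)^2+o(1)$. The display is then eventually at most $R^2\rho(p)^2$. For other $j$, we have $r_j=0$, and the required values all equal one constant $p\pm Lh\in[0,1]$. The map is therefore admissible.

**Its gain.** Abbreviate $u=\mu_t-p$, $\varphi=\varphi(u)$, and $r=(r_j)_{i_t}$. The gain on round $t$ at $p$ is

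$$\varphi^2+2(u-\varphi)(\varphi+r)-r^2+2\xi_t\varphi+2\xi_tr.$$

We sum with weights $P_t(p)$. The second term is nonnegative, since $|r|\le Lh$. The third totals at least $-\delta^2Th^2$. The fourth has total mean zero.

For the first term, $|p-p_j|\le h/L$ implies $\varphi^2\ge(1-1/L)\varphi(\mu_t-p_j)^2-h^2/L$. Its total is thus at least

$$\Big(1-\frac1L\Big)\Big[\sum_{t,j}a_{tj}(\mu_t-p_j)^2+L^2h^2F\Big]-\frac{Th^2}L.\tag{5}$$

The last term totals $2\sum_j\langle r_j,M_j+M_j'\rangle$, where $M_j'=\sum_t(P_t(I_j)-a_{tj})\xi_te_{i_t}$. Martingale orthogonality gives $\sum_j\mathbb E\|M_j'\|^2\le\mathbb EF/4$. Hence

$$2\,\mathbb E\sum_j|\langle r_j,M_j'\rangle|\le\Big(1-\frac1L\Big)R\sqrt{J\,\mathbb EF}\le\Big(1-\frac1L\Big)\frac{L^2h^2}2\mathbb EF+\frac{R^2J}{2L^2h^2}.\tag{6}$$

The final term is $O(Th^2/L)$.

Uniformly over near pairs $(t,j)$,

$$|q_t-\Pi(p_j)|\le(1+o(1))\pi_j\big(|\mu_t-p_j|+1/m\big),\qquad\rho(p_j)^2\mu_t(1-\mu_t)=(1+o(1))A\pi_j.$$

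Since $1/m=o(h)$, the first relation gives $u_{tj}^2\le(\mu_t-p_j)^2+o(h^2)$. Substituting the second in (4) costs $o(1)R\sqrt{JT}=o(Th^2)$. Combining (4), (5), and (6) proves the lemma. ∎

### B.2 Pseudo regret and oblivious realized regret

Take $q_t=t/T$. Fix $j$ with $n_j=\sum_ta_{tj}>0$. The points $u_{tj}$ form an arithmetic progression with step $\Delta=1/(T\pi_j)$, which is $o(h)$ uniformly over interior $j$.

Let $k$ be the probability density equal to $a_{tj}/(n_j\Delta)$ on the interval of length $\Delta$ centered at $u_{tj}$. Put $\tau_k=\int u^2k$ and $\nu_k=\int k^2$. Using $R^2\pi_j=h^5/\Delta$ and the arithmetic-geometric mean inequality with five terms,

$$\frac{C_j}{n_j}=\tau_k-\frac{\Delta^2}{12}+2\sqrt{Ah^5\nu_k}\ge5\Big(\frac{A^2\tau_k\nu_k^2}{16}\Big)^{1/5}h^2-o(h^2).$$

For any density, Cauchy–Schwarz gives

$$4\tau_k\le\int(5\tau_k-u^2)_+\,k(u)\,du\le\Big(\tfrac{16}{15}(5\tau_k)^{5/2}\nu_k\Big)^{1/2}.$$

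This is the classical bound $\tau_k\nu_k^2\ge9/125$.

In a realized record, $a_{tj}\in\{0,1\}$, so $k$ is uniform on a set of some length $s$. Then $\nu_k=1/s$ and $\tau_k\ge s^2/12$, which gives $\tau_k\nu_k^2\ge1/12$.

Now sum over $j$, using $\sum_jn_j+F=T$ and $L^2/2\ge8$. For $\bullet\in\{\mathrm{ps},\mathrm{ob}\}$,

$$\sum_jC_j+\tfrac12L^2h^2F\ge\big(c_\bullet(6A)^{2/5}-o(1)\big)Th^2.\tag{7}$$

### B.3 Independent draws and adaptive adversaries

**The adversary.** Define

$$\bar a_{tj}=\mathbb E[a_{tj}\mid x_{1:t},y_{1:t-1},z_{1:t-1}],\qquad\bar n_{tj}=\sum_{s\le t}\bar a_{sj}.$$

The numbers $(\bar n_{t-1,j}+1)/(t+J)$ sum over $j$ to less than one. Open intervals of these lengths cannot cover $[0,1]$. We may therefore take $q_t$ to be the least point of $[0,1]$ with

$$|q_t-\Pi(p_j)|\ge\frac{\bar n_{t-1,j}+1}{2(t+J)}\qquad\text{for all }j.\tag{8}$$

This is a valid adaptive rule. In model ind, $\bar a_{tj}$ depends only on the data. The whole sequence is then generated independently of the learner's draws.

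**Passing to conditional counts.** Here $a_{tj}^2=a_{tj}$. Write $n_j=\sum_ta_{tj}$ and $\bar n_j=\bar n_{Tj}$. Martingale orthogonality gives $\mathbb E(n_j-\bar n_j)^2\le\mathbb E\bar n_j$. Consequently,

$$R\sum_j\mathbb E\big|\sqrt{n_j}-\sqrt{\bar n_j}\big|\le R\sum_j(\mathbb E\bar n_j)^{1/4}\le RJ^{3/4}T^{1/4}=o(Th^2).$$

Up to this error in expectation, we may replace $F$ and $C_j$ by

$$\bar F=T-\sum_j\bar n_j,\qquad\bar C_j=\sum_t\bar a_{tj}u_{tj}^2+2R\sqrt{A\pi_j\bar n_j}.$$

**The bucket sizes cancel.** Put $b=(A/8)^{1/5}h$ and $n_j^*=2b\pi_jT$. Suppose $\bar n_j>0$. By (8) and the inequality $s\ge1+\log s$,

$$u_{tj}^2\ge b^2\Big[1+2\log\frac{\bar n_{t-1,j}+1}{n_j^*}+2\log\frac T{t+J}\Big].$$

Because $\bar a_{tj}\le1$,

$$\sum_t\bar a_{tj}\log\frac{\bar n_{t-1,j}+1}{n_j^*}\ge\int_0^{\bar n_j}\log\frac s{n_j^*}\,ds=\bar n_j\log\frac{\bar n_j}{n_j^*}-\bar n_j.$$

Since $AR^2=8Tb^5$, the noise term satisfies

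$$2R\sqrt{A\pi_j\bar n_j}=4b^2\bar n_j\sqrt{n_j^*/\bar n_j}\ge b^2\bar n_j\Big[4-2\log\frac{\bar n_j}{n_j^*}\Big].$$

Combining the three displays cancels $\log(\bar n_j/n_j^*)$ and gives

$$\bar C_j\ge b^2\sum_t\bar a_{tj}\Big[3+2\log\frac T{t+J}\Big].$$

This also holds when $\bar n_j=0$. We have $L^2h^2/2\ge Lb^2$ and $J/T\to0$. A Riemann sum now gives

$$\sum_j\bar C_j+\tfrac12L^2h^2\bar F\ge b^2\sum_t\min\Big\{3+2\log\frac T{t+J},\,L\Big\}=\big(5-2e^{-(L-3)/2}-o(1)\big)Tb^2.\tag{9}$$

Here $5b^2=c_{\rm ad}(6A)^{2/5}h^2$.

### B.4 Proof of Theorem 5

Insert (7) or (9) in Lemma 4, take the limit (2), and then let $L\to\infty$. For $\mathcal F_R$, $6A$ tends to $1$. For $\mathcal B_R$, it tends to $1-3/(10R^2)$, uniformly in $R\ge1$. In models ps, ob, and ind, the data are independent of the learner's randomness. Averaging therefore supplies a fixed sequence with the same bound. ∎

## C Proofs Below the Dimension Threshold

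### C.1 Proof of Lemma 7

The argument follows the offset symmetrization of Liang et al. (2015). We use contraction in the following form (Meir & Zhang, 2003). If the $\sigma_t$ are independent uniform signs and each $\phi_t$ is $K$-Lipschitz, then for any function $\Psi$ on the index set,

$$\mathbb E\sup_v\Big[\Psi(v)+\sum_t\sigma_t\phi_t(v_t)\Big]\le\mathbb E\sup_v\Big[\Psi(v)+K\sum_t\sigma_tv_t\Big].$$

Fix a bucket $p$. Write $q_t=P_t(p)$ and $B_t=\mathbf 1\{z_t=p\}$, and omit rounds with $q_t=0$. Let $f^*$ minimize $\sum_tq_t(f(x_t)-y_t)^2$ over the class. Put $r_t=y_t-f^*(x_t)$ and $v_t=f(x_t)-f^*(x_t)$. Both have magnitude at most $b=4R+2$. Convexity of the class gives $\sum_tq_tr_tv_t\le0$.

The realized gain of $f^*$ has mean equal to the bucket's pseudo regret. The additional gain from optimizing after sampling is

$$\sup_v\sum_tB_t(2r_tv_t-v_t^2)\le\sup_v\sum_t\big[2(B_t-q_t)r_tv_t-\tfrac12q_tv_t^2\big]+\sup_v\sum_t\big(\tfrac12q_t-B_t\big)v_t^2.$$

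The vectors $(\sqrt{q_t}v_t)_t$ lie in a fixed space of dimension at most $d+1$. The first supremum is at most twice the squared norm of the projection of $((B_t-q_t)r_t/\sqrt{q_t})_t$ onto that space. By independence, its mean is at most $2b^2(d+1)$.

For the second supremum, write $\frac12q_t-B_t=\frac34(q_t-B_t)-\frac14(q_t+B_t)$. Replace $q_t$ by an independent copy of $B_t$ using Jensen's inequality, and symmetrize. The mean is at most

$$\tfrac12\mathbb E\sup_v\sum_tB_t(3\sigma_tv_t^2-v_t^2)\le\tfrac12\mathbb E\sup_v\sum_tB_t(6b\sigma_tv_t-v_t^2)\le\tfrac92b^2(d+1).$$

The two steps use contraction and projection, conditionally on the $B_t$. Summing over the $N+1$ buckets proves the lemma. ∎

### C.2 Proof of Lemma 8

We repeat the hidden-sign construction of Anonymous (2026, Appendix C) at $K$ context scales, for an arbitrary fixed $K$. Each scale uses contexts orthogonal to earlier signs. The general observation that adaptively chosen designs inflate least-squares error goes back to Lai & Wei (1982). It suffices to treat $\mathcal B_1$.

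**Construction.** Set $B=\lfloor d/4\rfloor$, $m=\lfloor(T/(KB))^{1/3}\rfloor$, $\gamma=1/(320m)$, and $a_i=\frac18+40\gamma i$ for $1\le i\le m$. Draw independent uniform vectors $s_{il}\in\{\pm1\}^{d-1}$ for $l\le K$, and put

$$f_i(x)=\frac{x_1}2+\gamma\sum_{l=1}^K2^{K+1-l}\langle s_{il},x_{2:d}\rangle.$$

The squared parameter norm is at most $\frac14+4^{K+1}d\gamma^2$. This is eventually at most one, because $d/m^2\to0$.

Play epochs $k=1,\dots,K$ in order. For each epoch $k$ and level $i$, consider the vectors $s_{i'l}$ with $|i'-i|\le2^K$ and $l<k$. By a fixed rule depending only on them, select $B$ disjoint coordinate pairs $(\alpha,\alpha')$ such that each vector has equal entries on each pair. Such pairs exist for large $d$, since the number of sign patterns depends only on $K$. For each pair, play

$$x=\big(2a_i,\ 2^{k-K-1}(e_\alpha-e_{\alpha'})\big)$$

for $m^2$ rounds, with fresh Bernoulli labels of mean $\mu=f_i(x)$. This uses $KBm^3\le T$ rounds. Repeat the last context on the remaining rounds, again with fresh labels.

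These contexts have norm at most one and satisfy

$$f_{i'}(x)-a_i=\gamma\sum_l2^{k-l}(s_{i'l\alpha}-s_{i'l\alpha'}).$$

The magnitude is always at most $2^{K+1}\gamma$. It is at most $4\gamma$ when $|i'-i|\le2^K$. In particular, $|\mu-a_i|\le4\gamma$ and $\mu\in[\frac18,\frac12]$.

**Witness.** Replace a prediction $p$ by $f_{i'}$, where $a_{i'}$ is the level nearest to $p$. If $i'=i$, the conditional expected gain is $(p-\mu)^2$. If $j=|i'-i|\ge1$, then $|p-\mu|\ge16j\gamma$ and $|f_{i'}(x)-\mu|\le8j\gamma$. In all cases the conditional expected gain is at least $\frac34(p-\mu)^2$.

**Estimation cost.** Fix one of the first $KBm^3$ rounds, at level $i$ in epoch $k$. Condition on the signs with $l<k$. They determine all contexts through epoch $k$, including the current coordinate $\alpha$. Then condition on all remaining signs except $s_{ik\alpha}$.

Flipping this sign changes the current mean by $2\gamma$. In each epoch $k'\le k$ it changes at most $m^2$ means, each by $2\gamma2^{k'-k}$. On $[\frac18,\frac12]$, the Bernoulli divergence is at most ten times the squared difference of the means. By the chain rule, the two laws of the history have divergence at most $40m^2\gamma^2\cdot\frac43<\frac12$.

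Pinsker's inequality bounds their total variation by $\frac12$. Every test of the sign therefore errs with probability at least $\frac14$, which gives $\mathbb E\sum_pP_t(p)(p-\mu)^2\ge\gamma^2/4$. Summing over rounds,

$$V^{\rm ps}\ge\tfrac3{16}\gamma^2KBm^3\ge cK^{2/3}T^{1/3}d^{2/3}$$

eventually, for an absolute $c>0$. Since $K$ was arbitrary, the lemma follows. ∎

### C.3 Proof of Theorem 9

Take any pseudo learner. Put $n_p=\sum_tP_t(p)$ and $m_p=\sum_tP_t(p)(p-y_t)$ at each prediction value it uses. Constants in $[0,1]$ are admissible, so $\sum_pm_p^2/n_p\le\operatorname{Reg}(P)$.

Round each $p$ to the nearest point $p'$ of $\{0,1/N,\dots,1\}$. The learner's loss increases by

$$\sum_p\big[2(p'-p)m_p+n_p(p'-p)^2\big]\le\frac{2\sqrt{T\operatorname{Reg}(P)}}N+\frac T{N^2}.$$

Now sample independently. Relabeling and Lemma 7 give

$$V^{\rm ps}\le V^{\rm ob}\le V^{\rm ind}\le\Big(\sqrt{V^{\rm ps}}+\frac{\sqrt T}N\Big)^2+O_R(Nd).$$

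With $N=\lceil(T/d)^{1/3}\rceil$, both $T/N^2$ and $Nd$ are $O(T^{1/3}d^{2/3})$. By Lemma 8 they are $o(V^{\rm ps})$, which proves the theorem. ∎
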